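\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\XC}{\mathcal X}
\newcommand{\YC}{\mathcal Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PO}{\mathsf P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\title{Exact Regularization Thresholds for Consistent Learning\\
with Composite Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
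\maketitle

\begin{abstract}
We consider least squares learning over a countable dictionary, with a
convex penalty that contains a multiple of $\norm{\cdot}_r^r$ and may also
encode sparsity and hard constraints. For $1<r<2$ we determine exactly how
fast the regularization parameter $\lambda_n$ may vanish. The estimators are
consistent for every such problem if and only if
$\varliminf n^{r/2}\lambda_n>0$. Their coefficients converge for every problem
with an attainable target if and only if
$\varliminf n^{2/(r+2)}\lambda_n>0$. A third threshold, which carries a
fractional power of $\log n$, governs consistency for attainable targets.
Each threshold is the same for convergence in probability and for almost sure
convergence. The first two remain exact for $r=2$, except that strong
consistency can then fail at $\lambda_n=1/n$.
\end{abstract}

\section{Introduction}
A regularized learning method depends on a parameter that must vanish as the
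sample grows, but not too fast. In this paper we find the admissible speeds
for generalized linear models. The data are independent copies
$(X_i,Y_i)_{1\leq i\leq n}$ of an input/output pair. The prediction functions
are $f_u=\sum_{k\in\KK}\mu_k\phi_k$, where $(\phi_k)_{k\in\KK}$ is a square
summable dictionary and $u=(\mu_k)_{k\in\KK}$. The estimator $\widehat u_n$ is
an approximate minimizer of
\begin{equation}\label{e:obj}
\Psi_n\colon u\mapsto\frac1n\sum_{i=1}^n|f_u(X_i)-Y_i|^2+\lambda_nG(u).
\end{equation}
Combettes, Salzo, and Villa \cite{CSV} introduced the composite penalties
\begin{equation}\label{e:comp}
G(u)=\sum_{k\in\KK}(\iota_{C_k}+\sigma_{D_k}+h_k)(\mu_k).
\end{equation}
Here $C_k$ and $D_k$ are intervals, and $h_k-\eta|\cdot|^r$ is convex and
nonnegative for some $\eta>0$ and $r\in\left]1,2\right]$. Ridge regression,
bridge regression, and the elastic net \cite{DDR} are special cases. By
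\cite[Theorem~2.4]{CSV}, the estimators are consistent in probability if
$n^{r/4}\lambda_n\to+\infty$. When the target is attainable, their
coefficients converge in probability if $n^{1/2}\lambda_n\to+\infty$. The
almost sure statements require additional logarithmic factors.

Sufficient conditions for consistency in more general Banach spaces are given
in \cite{CSV2,SLS}. Rates under source conditions are obtained in \cite{BBHR}
for homogeneous penalties and in \cite{RBHR} for the $\ell^1$ penalty. For
strongly convex penalties, leave-one-out arguments bound the expected risk as
soon as $n\lambda_n$ is large \cite{MR,SST,Zhang}. We know of no earlier
necessary and sufficient condition for $r<2$. Our contributions are as
follows.
\begin{itemize}
\item For $1<r<2$ we prove almost sure convergence as soon as $\lambda_n$ is
at least a constant multiple of the quantity in the last column below.
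\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Almost sure property & Condition in \cite{CSV} & Exact threshold\\ \hline
consistency & $\lambda_n\gg n^{-r/4}(\log n)^{r/2}$ & $n^{-r/2}$\\
consistency, attainable target & $\lambda_n\gg n^{-1/2}\log n$ &
$n^{-\frac{r^2+4}{2r+4}}(\log n)^{\frac{r^2}{2r+4}}$\\
convergence of coefficients & $\lambda_n\gg n^{-1/2}\log n$ & $n^{-2/(r+2)}$
\end{tabular}
\end{center}
The estimators are not clipped, the penalty need not be separable, and no
source or capacity condition is imposed.
\item We show that no threshold can be lowered, even along a subsequence, even
for convergence in probability, and even within the model \eqref{e:comp}.
\end{itemize}

The results, including those for $r=2$, are stated in
Section~\ref{sec:main}. Sufficiency is proved in Section~\ref{sec:stat} and
necessity in Section~\ref{sec:counter}. Appendix~\ref{app} contains two
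concentration inequalities.

\medskip\noindent{\bfseries Notation.}
The set $\KK$ is at most countable, $\ell^r=\ell^r(\KK)$, $q=r/(r-1)$, and
$[n]=\{1,\dots,n\}$. The class of proper lower semicontinuous convex functions
on $\ell^r$ is $\Gamma_0(\ell^r)$. The indicator and support functions of a
set $C$ are $\iota_C$ and $\sigma_C$, and $1_C$ equals $1$ on $C$ and $0$
elsewhere. We write $Qg=\int g\,\mathrm dQ$, and $\norm{\cdot}_\infty$ is the
supremum norm. The order on self-adjoint operators is $\preceq$. The positive
constants $c$ and $K$, and those implied by $\lesssim$, may change from line
to line. They depend only on the data $r,\kappa,b,G$ of
Assumption~\ref{ass} and on the number $c_0$ in \eqref{e:c0}.

\section{Problem setting and main results}\label{sec:main}

\begin{assumption}\label{ass}
Let $\XC$ be a measurable space, let $\YC=[-b,b]$, and let
$Z_i=(X_i,Y_i)$, $i\geq1$, be independent with law $P$ on $\XC\times\YC$. The
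marginal of $P$ on $\XC$ is $P_\XC$, and $P_n$ is the empirical measure of
$Z_1,\dots,Z_n$. In addition:
\begin{enumerate}[label={\rm(\alph*)}]
\item The functions $\phi_k\colon\XC\to\RR$ are measurable, and
$\Phi=(\phi_k)_{k\in\KK}$ satisfies $\sup_x\norm{\Phi(x)}_2\leq\kappa$.
\item $G=H+\eta\norm{\cdot}_r^r$, where $r\in\left]1,2\right]$, $\eta>0$, and
$H\in\Gamma_0(\ell^r)$.
\item $\lambda_n>0$, $\varepsilon_n\geq0$, $\lambda_n\to0$, and
$\varepsilon_n/\lambda_n\to0$. The random vector $\widehat u_n\in\ell^r$
satisfies $\Psi_n(\widehat u_n)\leq\inf\Psi_n+\varepsilon_n$, and
$\widehat f_n=f_{\widehat u_n}$.
\end{enumerate}
\end{assumption}

The risk of $f\in L^2=L^2(P_\XC)$ is $R(f)=P(y-f)^2$. The residual of $u$ is
$e_u\colon(x,y)\mapsto y-f_u(x)$, and $F(u)=R(f_u)=Pe_u^2$. Let $\CC$ be the
closure of $\{f_u\mid u\in\dom G\}$ in $L^2$, and set
$R^*=\inf R(\CC)=\inf F(\dom G)$. The minimizer $f_\CC$ of $R$ on $\CC$ is the
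projection of the regression function onto $\CC$. Hence
\begin{equation}\label{e:proj}
(\forall f\in\CC)\quad P\big((y-f_\CC)(f-f_\CC)\big)\leq0
\quad\text{and}\quad\norm{f-f_\CC}_{L^2}^2\leq R(f)-R^*.
\end{equation}
The estimators are \emph{weakly} (respectively \emph{strongly})
\emph{consistent} if $\norm{\widehat f_n-f_\CC}_{L^2}\to0$ in probability
(respectively almost surely). The target is \emph{attainable} if $f_\CC=f_u$
for some $u\in\dom G$. Since $G$ is strictly convex and coercive, it then has
a unique minimizer $u^\dag$ among all such $u$.

\begin{remark}
Assumption~\ref{ass} covers the model \eqref{e:comp} of \cite{CSV}. There the
numbers $\omega_k=\proj_{D_k}0$ form a sequence in $\ell^q$, and
$\sigma_{D_k}(\mu)\geq\omega_k\mu$. Thus $G-\eta\norm{\cdot}_r^r$ is a
continuous linear form on $\ell^r$ plus a sum of nonnegative lower
semicontinuous convex functions vanishing at $0$. The set $\CC$ is that of
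\cite{CSV}; see the proof of \cite[Proposition~3.2(i)]{CSV}. Each set of
hypotheses in \cite[Theorem~2.4]{CSV} implies $\varepsilon_n/\lambda_n\to0$.
\end{remark}

The three thresholds are
\begin{equation}
\lambda_n^{(1)}=n^{-r/2},\qquad
\lambda_n^{(2)}=n^{-2/(r+2)}\Big(\frac{\log n}{n}\Big)^{r^2/(2r+4)},\qquad
\lambda_n^{(3)}=n^{-2/(r+2)}.
\end{equation}

\begin{theorem}\label{t:suff}
Under Assumption~\ref{ass}, the following hold:
\begin{enumerate}
\item\label{t:1} Let $\varliminf\lambda_n/\lambda_n^{(1)}>0$. If $r<2$, the
estimators are strongly consistent. If $r=2$, they are weakly consistent, and
they are strongly consistent provided that
$\varliminf n\lambda_n/(\log n)^\alpha>0$ for some $\alpha>0$.
\item\label{t:2} Let $r<2$, let the target be attainable, and let
$\varliminf\lambda_n/\lambda_n^{(2)}>0$. Then the estimators are strongly
consistent.
\item\label{t:3} Let the target be attainable and let
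$\varliminf\lambda_n/\lambda_n^{(3)}>0$. Then, almost surely,
\[
\norm{\widehat u_n-u^\dag}_r\to0\quad\text{and}\quad
R(\widehat f_n)-R^*=o(\lambda_n).
\]
\end{enumerate}
\end{theorem}

In the converse, a \emph{problem} is a choice of $\XC$, $P$, $\Phi$, and $G$
as in Assumption~\ref{ass}. It does not vary with $n$.

\begin{theorem}\label{t:nec}
Let $r\in\left]1,2\right]$, let $0<\lambda_n\to0$, and let $\varepsilon_n=0$.
\begin{enumerate}
\item\label{n:1} If $\varliminf\lambda_n/\lambda_n^{(1)}=0$, there is a
problem with $G=\norm{\cdot}_r^r$ for which weak consistency fails.
\item\label{n:2} If $r<2$ and $\varliminf\lambda_n/\lambda_n^{(2)}=0$, there
is a problem with $G(u)=\sum_k(\iota_{\RR_+}(\mu_k)+|\mu_k|^r)$ and $f_\CC=0$
for which weak consistency fails.
\item\label{n:3} If $\varliminf\lambda_n/\lambda_n^{(3)}=0$, there is a
problem with $G=\norm{\cdot}_r^r$, $f_\CC=0$, and $u^\dag=0$ for which
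$\norm{\widehat u_n}_r$ does not tend to $0$ in probability.
\item\label{n:4} If $r=2$ and $\lambda_n=1/n$, there is a problem, with a
nonseparable penalty, for which strong consistency fails.
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item For $r=3/2$ the thresholds are $n^{-3/4}$,
$n^{-25/28}(\log n)^{9/28}$, and $n^{-4/7}$. The powers in \cite{CSV} are
$n^{-3/8}$, $n^{-1/2}$, and $n^{-1/2}$. Unlike the condition in \cite{CSV},
the exact condition for the coefficients depends on $r$.
\item For ridge regression the orders $1/n$ and $1/\sqrt n$ are familiar
\cite{CD,MR,Zhang}. The stability arguments of \cite{BE,SST,Zhang}, applied on
a ball of radius of order $\lambda_n^{-1/r}$, also point to the exponent $r/2$
for convergence in probability. What is new about $\lambda_n^{(1)}$ is its
necessity, and almost sure convergence at the threshold itself for $r<2$.
\item We do not find the exact threshold for strong consistency when $r=2$.
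The theorems show that $1/n$ is not enough under Assumption~\ref{ass}, and
that $(\log n)^\alpha/n$ is enough for every $\alpha>0$.
\end{enumerate}
\end{remark}

\section{Statistical analysis}\label{sec:stat}

In this section Assumption~\ref{ass} holds and we prove Theorem~\ref{t:suff}.
Since $H$ has a continuous affine minorant, $G$ has a minimizer $u_G$. After
subtracting a constant, we have $G(u_G)=0$ and
\begin{equation}\label{e:coer}
(\forall u\in\ell^r)\quad G(u)\geq0,\quad\norm{u}_r^r\lesssim1+G(u),
\quad\norm{f_u}_\infty\leq\kappa\norm{u}_r.
\end{equation}
We begin with a version of the total convexity estimate
\cite[Lemma~3.1]{CSV}.

\begin{lemma}\label{l:conv}
Let $Q$ be a finite measure on $\XC\times\YC$, let $\lambda>0$, and let $u$
minimize $\Psi\colon v\mapsto Qe_v^2+\lambda G(v)$. If $\rho>0$ and
$\max\{\norm{u}_r,\norm{v}_r\}\leq\rho$, then
\begin{align}
\lambda\big(G(v)-G(u)\big)&\geq2Q(e_uf_{v-u})
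+c\lambda\rho^{r-2}\norm{v-u}_r^2,\label{e:conv1}\\
\Psi(v)-\Psi(u)&\geq Qf_{v-u}^2+c\lambda\rho^{r-2}\norm{v-u}_r^2.
\label{e:conv2}
\end{align}
\end{lemma}
\begin{proof}
Write $u=(\mu_k)$ and $v=(\nu_k)$. By Taylor's formula and H\"older's
inequality, $\norm{v}_r^r$ exceeds the value at $v$ of the linearization of
$\norm{\cdot}_r^r$ at $u$ by at least
\[
\frac{r(r-1)}2\sum_{k:\,\mu_k\neq\nu_k}(\nu_k-\mu_k)^2(|\mu_k|+|\nu_k|)^{r-2}
\geq\frac{r(r-1)}2(2\rho)^{r-2}\norm{v-u}_r^2.
\]
Moreover $2Q(e_u\Phi)\in\lambda\partial G(u)$ and
$\partial G=\partial H+\eta\nabla\norm{\cdot}_r^r$. This gives
\eqref{e:conv1}, and \eqref{e:conv2} follows by expanding the square.
\end{proof}

For a measurable set $B\subset\XC\times\YC$, let $(s_l)$ be the eigenvalues of
the operator $\Sigma_B=P(1_B\,\Phi\otimes\Phi)$ on $\ell^2$. We use the
following variant of the effective dimension of \cite{CD}:
\begin{equation}\label{e:dim}
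d_B(\tau)=\sum_l\min\{1,s_l/\tau\}\leq\kappa^2P(B)/\tau.
\end{equation}
For fixed $B$, dominated convergence gives $\tau d_B(\tau)\to0$ as
$\tau\to0^+$. The gain for $r<2$ comes from the exponent $1/q<1/2$ in the next
estimate.

\begin{proposition}\label{p:noise}
Let $N\geq2$ be even, let $\tau\geq1/N$, $t\geq1$, and $L>0$, let $W$ be a
measurable function with $|W|\leq L1_B$, and set $d=d_B(\tau)$. Outside an
event of probability $\lesssim(1+P(B)/\tau)e^{-cN\tau}+e^{-t}$, we have, for
all $n\in\{N,\dots,2N\}$ and all $v\in\ell^r$,
\[
|(P_n-P)(Wf_v)|\lesssim\frac{L}{\sqrt N}
\Big((d^{1/2}+t)\sqrt{P_nf_v^2}+\sqrt\tau\,(d^{1/q}+t)\norm{v}_r\Big).
\]
\end{proposition}
\begin{proof}
Let $S$ be the empirical version of $\Sigma_B$ built from
$Z_1,\dots,Z_{N/2}$, and condition on these observations. By
Lemma~\ref{l:cov}, we may assume that $\Sigma_B\preceq2(S+\tau)$. Set
\[
T_1=S^{1/2}(S+\tau)^{-1},\qquad T_2=\sqrt\tau\,(S+\tau)^{-1},\qquad
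\xi_n=\sum_{N/2<i\leq n}\big((W\Phi)(Z_i)-P(W\Phi)\big).
\]
The operator $T_1S^{1/2}+\sqrt\tau\,T_2$ is the identity, and
$\norm{S^{1/2}v}_2^2\leq4P_nf_v^2$. Hence
\[
|\langle\xi_n,v\rangle|\leq2\norm{T_1\xi_n}_2\sqrt{P_nf_v^2}
+\sqrt\tau\,\norm{T_2\xi_n}_q\norm{v}_r.
\]
Let $T\in\{T_1,T_2\}$. Then $\norm{T}\leq\tau^{-1/2}\leq\sqrt N$ and
$T\Sigma_BT\preceq2$. The $l$th largest eigenvalue of $T\Sigma_BT$ is
therefore at most $\min\{2,s_l/\tau\}$, where $(s_l)$ is arranged in
decreasing order. Thus $\tr(T\Sigma_BT)\leq2d$, and Lemma~\ref{l:vec} applies
to the vectors $W(Z_i)T\Phi(X_i)$ with $\sigma=\sqrt2L$. Outside an event of
conditional probability at most $6e^{-t}$, it gives, for all $n\leq2N$,
\[
\norm{T_1\xi_n}_2\lesssim L\sqrt N(d^{1/2}+t)\quad\text{and}\quad
\norm{T_2\xi_n}_q\lesssim L\sqrt N(d^{1/q}+t).
\]
The sum over $i\leq N/2$ is bounded in the same way, with $S$ built from
$Z_{N/2+1},\dots,Z_N$. Add the two bounds and divide by $n$.
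\end{proof}

From now on $N=2^j$ with $j\geq1$. In asymptotic statements about $n$, the
integer $j$ is defined by $N\leq n<2N$.

\begin{proof}[Proof of Theorem~\ref{t:suff}\ref{t:2}--\ref{t:3}]
Set $\rho=\sqrt{N/\log N}$ in case \ref{t:2} and $\rho=1$ in case \ref{t:3},
and set $D=(\rho^2N)^{r/(r+2)}$. In both cases the hypothesis on $\lambda_n$
reads
\begin{equation}\label{e:hyp}
D/N=O(\lambda_n\rho^r),
\end{equation}
and both $D$ and $N/D$ grow at least like a positive power of $N$. Apply
Proposition~\ref{p:noise} with $W=e_{u^\dag}$, $B=\XC\times\YC$, $\tau=1/D$,
and $t=\log N$. The exceptional probabilities are summable in $j$. Moreover
$d=o(D)$ and $\rho N^{-1/2}D^{1/q-1/2}=D/N$. Consequently, almost surely,
\begin{equation}\label{e:offset}
\sup_{\norm{v}_r\leq\rho}\Big(2(P_n-P)(Wf_v)-\tfrac12P_nf_v^2\Big)=o(D/N).
\end{equation}
We localize by convexity, as in \cite{BvdG}. Set
\[
v_n=\frac{\widehat u_n-u^\dag}{\max\{1,\norm{\widehat u_n-u^\dag}_r/\rho\}}
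\quad\text{and}\quad u_n=u^\dag+v_n.
\]
Then $\Psi_n(u_n)\leq\Psi_n(u^\dag)+\varepsilon_n$, and $u_n=\widehat u_n$
whenever $\norm{v_n}_r<\rho$. By \eqref{e:offset},
\begin{equation}\label{e:basic}
\tfrac12P_nf_{v_n}^2-2P(Wf_{v_n})+\lambda_n\big(G(u_n)-G(u^\dag)\big)
\leq\varepsilon_n+o(D/N).
\end{equation}
Note that $P(Wf_{v_n})\leq0$ by \eqref{e:proj}.

\ref{t:2}: Since $\rho\to+\infty$, \eqref{e:hyp} and \eqref{e:basic} give
$G(u_n)=o(\rho^r)$. Hence $\norm{v_n}_r=o(\rho)$, and $u_n=\widehat u_n$ for
large $n$. Inequality \eqref{e:basic} also gives $P_nf_{v_n}^2\to0$. By
\eqref{e:iso}, $\norm{f_{v_n}}_{L^2}\to0$.

\ref{t:3}: We have $F(u_n)-R^*=\norm{f_{v_n}}_{L^2}^2-2P(Wf_{v_n})$ and
$(\log n)/n=o(\lambda_n)$. Hence \eqref{e:hyp}, \eqref{e:basic}, and
\eqref{e:iso} give
\begin{equation}\label{e:basic2}
\tfrac14\big(F(u_n)-R^*\big)+\lambda_n\big(G(u_n)-G(u^\dag)\big)
\leq o(\lambda_n).
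\end{equation}
So $F(u_n)\to R^*$ and $\varlimsup G(u_n)\leq G(u^\dag)$. By weak lower
semicontinuity, $u^\dag$ is the only weak cluster point of the bounded
sequence $(u_n)$. Thus $u_n\rightharpoonup u^\dag$ and
$\varliminf H(u_n)\geq H(u^\dag)$, which forces
$\varlimsup\norm{u_n}_r\leq\norm{u^\dag}_r$. As $\ell^r$ is uniformly convex,
$u_n\to u^\dag$ in norm. Hence $u_n=\widehat u_n$ for large $n$. Finally,
$\varliminf G(u_n)\geq G(u^\dag)$, and \eqref{e:basic2} yields
$F(u_n)-R^*=o(\lambda_n)$.
\end{proof}

The rest of the section concerns Theorem~\ref{t:suff}\ref{t:1}. Fix
$c_0\in\left]0,1\right]$ such that, for large $n$,
\begin{equation}\label{e:c0}
2c_0N^{-r/2}\leq\lambda_n\leq1.
\end{equation}
Only such $n$ are considered. Let $\bar u_n$ be the exact minimizer of
$\Psi_n$, let $\bar e_n$ be its residual, and set $L_m=2^{-m}\sqrt N$ for
every integer $m$. Comparison with $u_G$ shows that
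$\norm{\bar u_n}_r\lesssim\lambda_n^{-1/r}\lesssim\sqrt N$. We first sharpen
this bound.

\begin{proposition}\label{p:size}
We have $\norm{\bar u_n}_r/\sqrt n\to0$ in probability. Suppose that $r<2$, or
that $r=2$ and $\varliminf n\lambda_n/(\log n)^\alpha>0$ for some $\alpha>0$.
Then there are $p\geq1$ and deterministic $\delta_j>0$ with
$\sum_j\delta_j^p<+\infty$ such that, almost surely,
$1+\norm{\bar u_n}_r\leq\delta_j\sqrt N$ for large $n$.
\end{proposition}
\begin{proof}
Set $\theta_j=c_0N^{-r/2}$ and let $w_j$ minimize $F+\theta_jG$. The minimal
values are nonnegative, and they decrease by at least
$(1-2^{-r/2})\theta_jG(w_j)$ from $j$ to $j+1$. Therefore
\[
\beta_j=\big(\theta_j+\theta_jG(w_j)\big)^{1/r}
\quad\text{satisfies}\quad\sum_j\beta_j^r<+\infty.
\]
Set $W=e_{w_j}$ and $v=\bar u_n-w_j$. Then $PW^2\lesssim1$,
$\norm{W}_\infty\lesssim\beta_j\sqrt N$, and $\norm{v}_r\lesssim\sqrt N$. By
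\eqref{e:conv1}, $2P(Wf_v)\leq\theta_j(G(\bar u_n)-G(w_j))$. Together with
$\Psi_n(\bar u_n)\leq\Psi_n(w_j)$, this gives
\[
(\lambda_n-\theta_j)\big(G(\bar u_n)-G(w_j)\big)\leq\Delta_n,
\quad\text{where}\quad\Delta_n=\big(2(P_n-P)(Wf_v)-P_nf_v^2\big)_+.
\]
Since $\lambda_n\geq2\theta_j$, it follows from \eqref{e:coer} that
\begin{equation}\label{e:size}
\big((1+\norm{\bar u_n}_r)/\sqrt N\big)^r\lesssim\beta_j^r+\Delta_n.
\end{equation}

Suppose that $r<2$, and set $\gamma=1/2-1/q>0$ and $m_1=\lfloor j/2\rfloor$.
Partition $\XC\times\YC$ into the sets $B_m=\{L_m/2<|W|\leq L_m\}$, $m<m_1$,
and $B_{m_1}=\{|W|\leq L_{m_1}\}$. Each nonempty $B_m$ satisfies
$2^{-m}\lesssim\beta_j$, so that $m\geq0$ for large $j$, and
$P(B_m)\lesssim4^m/N$. Apply Proposition~\ref{p:noise} to $W1_{B_m}$ with
$L=L_m$, $\tau=2^m/N$, and $t=2^{m/q}$. By \eqref{e:dim}, $d\lesssim2^m$.
Outside an event of probability $\lesssim4^{-m}$ we obtain, for $N\leq n<2N$,
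\[
|(P_n-P)(W1_{B_m}f_v)|\lesssim2^{-m/2}\sqrt{P_nf_v^2}+2^{-\gamma m}.
\]
Summing over $m$ gives $\max_{N\leq n<2N}\Delta_n\lesssim\beta_j^\gamma$
outside an event of probability $\lesssim\beta_j^2$. By \eqref{e:size} and the
Borel--Cantelli lemma, we can take $\delta_j=K\beta_j^{\gamma/r}$ and
$p=r^2/\gamma$.

Suppose that $r=2$. Since $F(w_j)\to R^*$, the residuals $W$ converge in
$L^2(P)$. Given $\epsilon>0$, there is thus $L$ such that
$P(W^21_{|W|>L})\leq\epsilon^2$ for all $j$. Then
$\EE\norm{(P_n-P)(W1_{|W|>L}\Phi)}_2\leq\kappa\epsilon/\sqrt N$. Apply
Proposition~\ref{p:noise} to $W1_{|W|\leq L}$ with $B=\XC\times\YC$,
$\tau=N^{-1/2}$, and $t=\log N$, and recall that $\tau d\to0$. With
probability tending to $1$, $\Delta_n$ is at most $o(1)$ plus a nonnegative
variable of mean $\lesssim\epsilon$. Hence $\Delta_n\to0$ in probability, and
\eqref{e:size} gives the first claim. Under the logarithmic condition,
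$\norm{\bar u_n}_2^2\lesssim1/\lambda_n=O(Nj^{-\alpha})$, which gives the
second.
\end{proof}

At this point \eqref{e:iso} would cost a factor $\log n$. To avoid it, we
compare the level sets of $\bar e_n$ under $P$ and under the empirical measure.
Set $\Lambda_0=c_0N^{1-r/2}$. For $\Lambda\in[\Lambda_0,2N]$ and a set $I$ of
at most $3N$ indices, write $\sum_Ig=\sum_{i\in I}g(Z_i)$, and let
$e_{I,\Lambda}$ be the residual of the minimizer of
$u\mapsto\sum_Ie_u^2+\Lambda G(u)$. We omit $\Lambda$ when it is fixed. Note
that $\bar e_n=e_{[n],n\lambda_n}$. The following estimates are of the type
used in \cite{BE,SST,Zhang}.

\begin{lemma}\label{l:stab}
Let $I$ and $J$ be disjoint with $|I\cup J|\leq3N$, and let
$\Lambda,\Lambda'\in[\Lambda_0,2N]$. Set
$g=e_{I,\Lambda}-e_{I\cup J,\Lambda}$ and $g'=e_{I,\Lambda}-e_{I,\Lambda'}$.
Then:
\begin{enumerate}
\item\label{s:1} $\sum_Ie_I^2\lesssim N$ and
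$\norm{e_I}_\infty\lesssim(N/\Lambda)^{1/r}$.
\item\label{s:2} $\norm{g}_\infty\lesssim\sum_J|e_{I\cup J}|$.
\item\label{s:3} $\norm{g}_\infty^2+\sum_{I\cup J}g^2\lesssim\sum_Je_I^2$.
\item\label{s:4} $\norm{g'}_\infty^2+\sum_I(g')^2\lesssim
N|\Lambda-\Lambda'|/\Lambda_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparison with $u_G$ shows that the minimizer $u$ for $(I,\Lambda)$ satisfies
$\sum_Ie_u^2+\Lambda G(u)\lesssim N$. This gives \ref{s:1}. It also shows that
all the minimizers lie in a ball of radius $\rho=K\sqrt N$, for which
$\Lambda_0\rho^{r-2}\geq c$. Adding the inequalities \eqref{e:conv1} for $I$
and for $I\cup J$, each evaluated at the other minimizer, yields
\[
c\norm{g}_\infty^2\leq\sum_{I\cup J}e_{I\cup J}\,g-\sum_Ie_Ig
=\sum_Je_{I\cup J}\,g-\sum_Ig^2=\sum_Je_Ig-\sum_{I\cup J}g^2.
\]
The last two expressions give \ref{s:2} and \ref{s:3}. For \ref{s:4}, let
$\Lambda\leq\Lambda'$. Since $G\geq0$, the point $u$ minimizes the objective
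for $(I,\Lambda')$ up to an error
$(\Lambda'-\Lambda)G(u)\lesssim N(\Lambda'-\Lambda)/\Lambda_0$. Now use
\eqref{e:conv2}.
\end{proof}

Set $\varphi(s)=\min\{1,s^4\}$. Then
\begin{equation}\label{e:phi}
(\forall s,t\in\RR)\quad\varphi(s+t)\leq16\varphi(s)+16t^2.
\end{equation}
The next lemma is the main step. We add $k$ observations at which the residual
is of order $L$, and show that few subsets of the enlarged sample can play
this role. The counting is in the spirit of sample compression \cite{FW}.

\begin{lemma}\label{l:count}
Let $N\leq n\leq2N$, $\Lambda\in[\Lambda_0,2N]$, $L>0$, and $k\in[N]$. Set
$e=e_{[n],\Lambda}$ and $V=256^k+\sum_{[N]}\varphi(e/L)$. Then
\[
\EE\bigg[\Big(\frac{N\,P(L/2\leq|e|\leq3L)}{V}\Big)^k\bigg]\leq K^k.
\]
\end{lemma}
\begin{proof}
Set $J_*=\{n+1,\dots,n+k\}$, $E=[N]\cup J_*$, $e'=e_{[n+k]}$, and
$V'=256^k+\sum_E\varphi(e'/L)$. Call a $k$-element set $J\subset E$
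\emph{admissible} if
\[
(\forall i\in J)\quad L/2\leq|e_{[n+k]\smallsetminus J}(Z_i)|\leq3L,
\]
and let $\mathcal N$ be the number of admissible sets. Given $Z_1,\dots,Z_n$,
the set $J_*$ is admissible with probability $P(L/2\leq|e|\leq3L)^k$. When it
is admissible, Lemma~\ref{l:stab}\ref{s:3} and \eqref{e:phi} give
$V'\lesssim V+k\lesssim V$. The observations indexed by $E$ are exchangeable,
and $V'$ is symmetric in them. Hence the expectation in the statement is at
most
\[
(KN)^k\binom{N+k}{k}^{-1}\EE\frac{\mathcal N}{(V')^k}
\leq K^k\,\EE\frac{k!\,\mathcal N}{(V')^k}.
\]
It remains to prove the deterministic bound $k!\,\mathcal N\leq(KV')^k$.

Let $J$ be admissible, let $\varnothing\neq J'\subset J$, and set
$I=([n+k]\smallsetminus J)\cup J'$. For a constant $K_1\geq1$,
\begin{equation}\label{e:decode}
\max_{i\in J'}|e_I(Z_i)|\geq\frac{2L}{K_1|J'|}
\quad\text{and}\quad\sum_I(e_I-e')^2\leq K_1kL^2.
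\end{equation}
Indeed, Lemma~\ref{l:stab}\ref{s:2} gives
$L/2\leq|e_{[n+k]\smallsetminus J}(Z_i)|\lesssim\sum_{J'}|e_I|$ for $i\in J'$.
The second bound follows by comparing both $e_I$ and $e'$ with
$e_{[n+k]\smallsetminus J}$ through Lemma~\ref{l:stab}\ref{s:3}.

List $J$ as $i_1,\dots,i_k$ in order of increasing $|e'(Z_i)|$. Let $s$ be the
largest element of $[k]$ such that $|e'(Z_{i_s})|\leq L/(K_1s)$, with $s=0$ if
there is none. We count the admissible sets with a given $s$.

Each of $i_{s+1},\dots,i_k$ satisfies $|e'(Z_i)|>L/(K_1(s+1))$. At most
$K_1^4(s+1)^4V'$ elements of $E$ have this property. There are thus at most
$(K_1^4(s+1)^4V')^{k-s}/(k-s)!$ choices for $\{i_{s+1},\dots,i_k\}$.

The other elements are identified one at a time. Suppose that
$J\smallsetminus J'$ is known, where
$\varnothing\neq J'\subset\{i_1,\dots,i_s\}$. Then its complement $I$ in
$[n+k]$ is known, and so is $e_I$. By the first bound in \eqref{e:decode},
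some $i\in J'$ satisfies $|(e_I-e')(Z_i)|\geq L/(K_1s)$. By the second, at
most $K_1^3k^3$ elements of $I$ do so. Each of the $s$ steps therefore has at
most $K_1^3k^3$ outcomes.

Since $k!/(k-s)!\leq k^s$ and $(s+1)^{4k}k^{4s}\leq256^{ks}\leq(V')^s$, we
conclude that
\[
k!\,\mathcal N\leq\sum_{s=0}^k\big(K_1^4(s+1)^4V'\big)^{k-s}(K_1^3k^4)^s
\leq(k+1)K_1^{4k}(V')^k.\qedhere
\]
\end{proof}

A stopping time argument, modeled on Ottaviani's inequality \cite{LT}, makes
this estimate uniform over a dyadic block of sample sizes.

\begin{proposition}\label{p:tail}
For every $p\geq1$ there is a constant $K_p$ with the following property. Let
$\delta\in\left]0,1\right]$. Outside an event of probability at most
$K_p\delta^p$, every $n\in\{N,\dots,2N-1\}$ with
$\norm{\bar e_n}_\infty\leq\delta\sqrt N$ satisfies
\begin{equation}\label{e:tail}
(\forall T\geq2)\quad P\big(\bar e_n^2\,1_{|\bar e_n|>T}\big)\leq
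K_p\Big(\delta+P_n\min\{\bar e_n^2,\bar e_n^4/T^2\}\Big).
\end{equation}
\end{proposition}
\begin{proof}
By enlarging $K_p$, we may assume that $\delta\leq2^{-32}$. Let $\mathcal M$
be the set of integers $m$ such that $1\leq L_m\leq\delta\sqrt N$. The
intervals $\left]L_m,2L_m\right]$, $m\in\mathcal M$, cover
$\left]2,\delta\sqrt N\right]$, so we may assume that
$\mathcal M\neq\varnothing$. Set
\[
\zeta_n=\max_{m\in\mathcal M}
\frac{N\,P(L_m<|\bar e_n|\leq2L_m)}{2^m+\sum_{[N]}\varphi(\bar e_n/L_m)}.
\]
Summing geometric series gives
$\sum_{m:\,2L_m>T}L_m^2\varphi(s/L_m)\lesssim\min\{s^2,s^4/T^2\}$ and
$\sum_{m\in\mathcal M}2^mL_m^2/N\leq2\delta$. Hence, if
$\norm{\bar e_n}_\infty\leq\delta\sqrt N$ and $T\geq2$,
\begin{equation}\label{e:tail2}
P\big(\bar e_n^2\,1_{|\bar e_n|>T}\big)\lesssim
\zeta_n\Big(\delta+P_n\min\{\bar e_n^2,\bar e_n^4/T^2\}\Big).
\end{equation}
Let $l_0\geq0$ be an integer, to be chosen in terms of $p$. Let $\nu$ be the
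first $n\in\{N,\dots,2N-1\}$ such that
$\norm{\bar e_n}_\infty\leq\delta\sqrt N$ and $\zeta_n>2^{l_0}$. It suffices
to show that $\nu$ exists with probability $\lesssim\delta^p$.

For $m\in\mathcal M$ and $l\geq l_0$, let $\Omega_{m,l}$ be the event that
$\nu$ exists, that $2^l<\zeta_\nu\leq2^{l+1}$, and that the maximum defining
$\zeta_\nu$ is attained at $m$. This event is determined by the observations
up to the stopping time $\nu$. On it, \eqref{e:tail2} and
Lemma~\ref{l:stab}\ref{s:1} give $P\bar e_\nu^2\lesssim2^l$. Also
$\norm{\bar e_\nu}_\infty>L_m$, so the same lemma gives
$\nu\lambda_\nu\lesssim2^{mr}\Lambda_0\leq4^m\Lambda_0$.

Let $c_1>0$ be a small constant. There is a deterministic set
$\mathcal G\subset\{N,\dots,2N\}\times[\Lambda_0,2N]$ of cardinality
$\lesssim2^l64^m$ in which, on $\Omega_{m,l}$, we can choose $(n',\Lambda')$
as a function of $\nu$ so that
\[
0\leq n'-\nu\leq c_12^{-l}4^{-m}N\quad\text{and}\quad
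|\Lambda'-\nu\lambda_\nu|\leq c_14^{-m}\Lambda_0.
\]
Set $g=\bar e_\nu-e_{[n'],\Lambda'}$. By
Lemma~\ref{l:stab}\ref{s:3}--\ref{s:4},
\[
\norm{g}_\infty^2+\sum_{[N]}g^2\lesssim
\sum_{\nu<i\leq n'}\bar e_\nu(Z_i)^2+c_1L_m^2.
\]
Given the observations up to time $\nu$, the right side has mean
$\lesssim c_1L_m^2$. Fix $c_1$ so that the left side is at most $L_m^2/4$ with
conditional probability at least $1/2$. When this occurs, consider the ratio
in Lemma~\ref{l:count} for $(n',\Lambda')$, $L=L_m$, and
$k=\lfloor m/8\rfloor$. Its numerator is at least that of $\zeta_\nu$. By
\eqref{e:phi}, its denominator is at most $16$ times that of $\zeta_\nu$. The
ratio therefore exceeds $2^{l-4}$. Markov's inequality and a union bound over
$\mathcal G$ give, for a constant $K_0$,
\[
\PO(\Omega_{m,l})\lesssim2^l64^m(K_02^{-l})^k\lesssim64^m(K_02^{-l})^{k-1}.
\]
Since $m\geq32$, we have $k-1\geq m/16$. Choose $l_0$ such that
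$K_02^{-l_0}\leq2^{-16(p+6)}$. Then
$\PO(\Omega_{m,l})\lesssim2^{-pm}2^{l_0-l}$, and the sum over $m$ and $l$ is
$\lesssim\delta^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:suff}\ref{t:1}]
Consider first the cases in which strong consistency is claimed. Combine
Proposition~\ref{p:size}, Proposition~\ref{p:tail} with $\delta=K\delta_j$,
and the Borel--Cantelli lemma. Almost surely, for every $T\geq2$,
\begin{equation}\label{e:path}
\norm{\bar u_n}_r=o(\sqrt n)\quad\text{and}\quad
P\big(\bar e_n^2\,1_{|\bar e_n|>T}\big)\leq
K_pP_n\min\{\bar e_n^2,\bar e_n^4/T^2\}+o(1).
\end{equation}
In the remaining case, every subsequence has a further subsequence $(n_i)$
with $\PO(1+\norm{\bar u_{n_i}}_r>2^{-i}\sqrt{n_i})\leq2^{-i}$. Along it,
\eqref{e:path} holds almost surely, by Proposition~\ref{p:tail} with $p=1$ and
$\delta=K2^{-i}$. It is thus enough to prove almost sure convergence along any
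sequence for which \eqref{e:path} holds almost surely.

The strong law of large numbers, applied to a minimizing sequence of $F$ in
$\dom G$, gives $\varlimsup P_n\bar e_n^2\leq R^*$ almost surely. By
\eqref{e:path} with $T=2$, the sequence $(P\bar e_n^2)$ is bounded too. For an
integer $S\geq1$, let $\psi_S(s)=s^2-(|s|-S)_+^2$ be the Huber function, which
is convex and $2S$-Lipschitz. We claim that, almost surely,
\begin{equation}\label{e:ulln}
(P_n-P)\psi_S(\bar e_n)\to0.
\end{equation}
Indeed, let $\psi=\min\{\psi_S,M\}$ with $M$ a positive integer, and let
$\delta>0$ be rational. Symmetrization and contraction \cite{LT} give
\[
\EE\sup_{\norm{u}_2\leq\delta\sqrt n}|(P_n-P)\psi(e_u)|
\leq8S\big(\kappa\delta+b/\sqrt n\big).
\]
By the bounded differences inequality and the Borel--Cantelli lemma, this
supremum has upper limit at most $8S\kappa\delta$ almost surely. Hence
$(P_n-P)\psi(\bar e_n)\to0$. Since $0\leq\psi_S(s)-\psi(s)\leq4S^2s^2/M$,
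letting $M\to+\infty$ proves \eqref{e:ulln}.

Fix an outcome for which all these statements hold. Pass to a subsequence
along which $P\bar e_n^2$ tends to its upper limit and $f_{\bar u_n}$
converges weakly in $L^2$ to some $f\in\CC$. By \eqref{e:ulln} and weak lower
semicontinuity, $\varliminf P_n\psi_S(\bar e_n)\geq P\psi_S(y-f)$. Since
$R^*\leq R(f)$, we obtain
\[
\varlimsup P_n(|\bar e_n|-S)_+^2\leq R(f)-P\psi_S(y-f)=P(|y-f|-S)_+^2.
\]
For integers $T\geq2$, we have $s^2\leq\psi_T(s)+s^21_{|s|>T}$ and
$\min\{s^2,s^4/T^2\}\leq4(|s|-S)_+^2+16S^4/T^2$. Moreover
$\varlimsup P\psi_T(\bar e_n)\leq R^*$ by \eqref{e:ulln}. Thus \eqref{e:path}
yields
\[
\varlimsup P\bar e_n^2\leq R^*+K_p\big(4P(|y-f|-S)_+^2+16S^4/T^2\big).
\]
Let $T\to+\infty$ and then $S\to+\infty$. By \eqref{e:proj},
$\norm{f_{\bar u_n}-f_\CC}_{L^2}\to0$.

Finally, set $v_n=\widehat u_n-\bar u_n$. Comparison with $u_G$ gives
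$\norm{\widehat u_n}_r\lesssim\sqrt n$ for large $n$. By \eqref{e:conv2},
$P_nf_{v_n}^2\leq\varepsilon_n$ and
$\norm{v_n}_r^2\lesssim n^{1-r/2}\varepsilon_n/\lambda_n$. Hence
$\norm{f_{v_n}}_{L^2}\to0$ almost surely, by \eqref{e:iso}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We prove Theorem~\ref{t:nec} by assembling finite pieces. A \emph{block}
consists of:
\begin{itemize}
\item a finite set of inputs, each with a mass and an output distribution on
$[-1,1]$;
\item finitely many features on this set, with $\sum_k\phi_k^2\leq2$;
\item a penalty $G'$ on their coefficients such that
$G'-\frac12\norm{\cdot}_r^r$ is nonnegative, convex, lower semicontinuous, and
zero at $0$.
\end{itemize}
Suppose that for each $j\geq1$ we have a block of mass at most
$3\cdot4^{-j}$. Take the disjoint union of the input sets, extend the features
by zero, and add the penalties. Put any remaining mass on one more input, at
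which the output and all features vanish. This defines a problem. The
objective $\Psi_n$ is a sum over the blocks, so the coefficients of each block
can be studied separately.

For \ref{n:1}--\ref{n:3}, it is therefore enough to do the following for each
fixed $w\in\left]0,1/4\right]$. For arbitrarily large $n$, we find a block of
mass at most $3w$ on which the error at time $n$ is at least $c$ with
probability at least $1/4$, where $c>0$ depends only on $r$. We then take
$w=4^{-j}$ and $n\geq j$ for the $j$th block. Below, $n\to+\infty$ along a
sequence on which the relevant ratio $\lambda_n/\lambda_n^{(i)}$ tends to $0$.

\begin{proof}[Proof of Theorem~\ref{t:nec}]
\ref{n:1}: Take an input $a$ with mass $w$ and output $1$, and an input $s$
with mass $1/n$ and output $0$. There is one feature, with
$\phi(a)=n^{-1/2}$ and $\phi(s)=1$, and the penalty is $|\mu|^r$. In the
assembled problem, $\CC$ is the closed span of orthogonal features. Hence the
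coefficient of $\phi$ in $f_\CC$ is $\sqrt n\,w/(1+w)\leq\sqrt n/5$. With
probability tending to $1/e$, the input $s$ is not sampled and $a$ is sampled
at least $nw/2$ times. Comparison with $\mu=\sqrt n$ then gives
\[
\frac w2\Big(1-\frac{\widehat\mu}{\sqrt n}\Big)^2\leq\lambda_nn^{r/2}\to0.
\]
So $\widehat\mu\geq\sqrt n/2$ for large $n$, and the input $s$ alone gives
$\norm{\widehat f_n-f_\CC}_{L^2}\geq3/10$.

\ref{n:2}--\ref{n:3}: Set $\rho=\sqrt{n/\log n}$ and $C=\RR_+$ in case
\ref{n:2}, and set $\rho=1$ and $C=\RR$ in case \ref{n:3}. Every coefficient
carries the penalty $\iota_C+|\cdot|^r$. Set
$D=\lceil(w\rho^2n)^{r/(r+2)}\rceil$ and $h=nw/D$. Both grow at least like a
positive power of $n$, and
\begin{equation}\label{e:par}
D^{1/r}h^{-1/2}\sim\rho,\qquad\lambda_n\rho^r=o(D/n).
\end{equation}
Take inputs $a_1,\dots,a_D$, each of mass $w/D$, with outputs uniform on
$\{-1,1\}$. Take features $\phi_1,\dots,\phi_D$ with $\phi_k(a_i)=1_{i=k}$,
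and call their coefficients $\mu=(\mu_k)$.

In case \ref{n:2} we enlarge the block. Set $\theta=(2-r)/(2r+4)$,
$M=\lceil n^\theta\rceil$, and $\gamma=D^{1/2-1/r}$. Then $M\gamma^2\to0$ and
$MD=o(\rho^2)$. Add an input $a$ of mass $w$ and inputs $s_1,\dots,s_M$, each
of mass $(\log M)/n$, all with output $0$. Add features
$\phi'_1,\dots,\phi'_M$ with coefficients $\nu=(\nu_l)$. The new nonzero
feature values are
\[
\phi_k(a)=D^{-1/2},\qquad\phi'_l(a)=-\gamma,\qquad\phi'_l(s_l)=1.
\]
For $u=(\mu,\nu)$ we thus have
\begin{equation}\label{e:gadget}
f_u(a)=\gamma\Big(D^{-1/q}\sum_k\mu_k-\sum_l\nu_l\Big)
\quad\text{and}\quad f_u(s_l)=\nu_l.
\end{equation}
In both cases the regression function is zero, so $f_\CC=0$ and $u^\dag=0$.

Let $n_k$ be the number of observations at $a_k$, and let $S_k$ be the sum of
their outputs. By Chernoff's bound, with probability tending to $1$, all the
$n_k$ lie in $[h/2,2h]$. Given the inputs, the variables $S_k/\sqrt{n_k}$ are
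then independent and symmetric, with variance $1$ and fourth moment at most
$3$. Their positive parts thus have mean at least $1/(2\sqrt3)$. By
Chebyshev's inequality, with probability tending to $1$,
\[
\sum_kS_k^2/n_k\leq2D\quad\text{and}\quad\sum_k(S_k)_+/\sqrt{n_k}\geq D/4.
\]
Set $\mu^0_k=\proj_C(S_k/n_k)$. By \eqref{e:par} and H\"older's inequality,
for large $n$,
\begin{equation}\label{e:mu0}
\rho/6\leq D^{-1/q}\norm{\mu^0}_1\leq\norm{\mu^0}_r\leq3\rho.
\end{equation}

In case \ref{n:3}, set $u^0=\mu^0$. In case \ref{n:2}, every factorial moment
of the number of unsampled inputs $s_l$ tends to $1$, so this number is
asymptotically Poisson with mean $1$. With probability tending to $1/e$,
exactly one of them, say $s_{l_0}$, is unsampled, and $a$ is sampled at least
$nw/2$ times. We work on this event and set $u^0=(\mu^0,\nu^0)$, where
$\nu^0_{l_0}=D^{-1/q}\norm{\mu^0}_1$ and the other entries of $\nu^0$ vanish.
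By \eqref{e:gadget}, $f_{u^0}$ vanishes at $a$ and at all sampled $s_l$.

In both cases, $u^0$ minimizes the empirical risk of the block over the domain
of the penalty. The block component $\widehat u$ of $\widehat u_n$ therefore
satisfies
\begin{equation}\label{e:close}
P_nf_{\widehat u-u^0}^2\leq P_ne_{\widehat u}^2-P_ne_{u^0}^2
\leq\lambda_n\norm{u^0}_r^r=o(D/n).
\end{equation}
Hence $\norm{\widehat\mu-\mu^0}_2^2=o(D/h)$, and so
$D^{-1/q}\norm{\widehat\mu-\mu^0}_1=o(\rho)$. By \eqref{e:mu0},
\[
\norm{\widehat\mu}_r\geq D^{-1/q}\norm{\widehat\mu}_1\geq\rho/7
\]
for large $n$. This proves \ref{n:3}.

In case \ref{n:2}, \eqref{e:close} also gives
$(nw/2)f_{\widehat u}(a)^2+\sum_{l\neq l_0}\widehat\nu_l^2\leq D$. It follows
that $|f_{\widehat u}(a)|/\gamma=O(\rho/\sqrt D)=o(\rho)$ and that
$\sum_{l\neq l_0}\widehat\nu_l\leq\sqrt{MD}=o(\rho)$. Since
$\widehat\mu\geq0$, \eqref{e:gadget} forces $\widehat\nu_{l_0}\geq\rho/8$ for
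large $n$. Therefore
\[
\norm{\widehat f_n}_{L^2}^2\geq\frac{\log M}{n}\cdot\frac{\rho^2}{64}
\geq\frac{\theta}{64}.
\]

\ref{n:4}: Fix a smooth function $\chi$ that is supported in $[1/8,2]$ and
equals $1$ on $[1/4,1]$. Given $w$, choose $M$ such that
$(1-e^{-1/w})^M<1/2$. For large $n$, set $D=n^3$ and, for $l\in[M]$, set
$n_l=400^ln$ and $\rho_l=\sqrt{wn_l}$. Take inputs $a_1,\dots,a_D$ as above,
and inputs $s_l$ of mass $\rho_l^{-2}$ with output $0$. The features are the
functions $1_{\{a_k\}}$ and $1_{\{s_l\}}$, with coefficients $u=(\mu,\nu)$.
The penalty is
\[
G'(u)=\norm{u}_2^2-\epsilon\sum_{l=1}^M\rho_l\,\nu_l\,
\chi\big(\norm{u}_2/\rho_l\big).
\]
The summands have disjoint supports and vanish near $0$. By scaling, their
Hessians are bounded by a constant depending only on $\chi$. We may thus fix
$\epsilon\in\left]0,1\right]$, depending only on $\chi$, so that
$G'-\frac12\norm{\cdot}_2^2$ is convex and nonnegative. Again $f_\CC=0$.

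With probability tending to $1$, no $a_k$ is sampled twice up to time $n_M$
and, for each $l$, the number of sampled $a_k$ at time $n_l$ lies in
$[\rho_l^2/2,2\rho_l^2]$. The numbers of visits to $s_l$ up to time $n_l$,
$l\in[M]$, converge in law to independent Poisson variables of mean $1/w$.
Hence, for large $n$, with probability at least $1/2$ the preceding properties
hold and some $s_l$ is unsampled at time $n_l$.

For this $l$, set $\mu_k=Y_i/2$ if $X_i=a_k$ for some $i\leq n_l$, set
$\nu_l=\epsilon\rho_l/2$, and set all other coefficients to zero. Then
$\norm{u}_2/\rho_l\in\left]1/4,1\right[$, so the gradient of
$u\mapsto\sum_{i\leq n_l}e_u(Z_i)^2+G'(u)$ vanishes at this point. As
$\lambda_{n_l}=1/n_l$, the point is the block component of
$\widehat u_{n_l}$. Thus $\norm{\widehat f_{n_l}}_{L^2}\geq\epsilon/2$. The
assembled problem satisfies
$\PO(\sup_{n\geq j}\norm{\widehat f_n}_{L^2}\geq\epsilon/2)\geq1/2$ for every
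$j$, which excludes strong consistency.
\end{proof}

\appendix
\section{Two concentration inequalities}\label{app}

Both lemmas are consequences of classical inequalities.

\begin{lemma}\label{l:vec}
Let $p\in\{2,q\}$, $\sigma>0$, and $t\geq1$. Let $U,U_1,U_2,\dots$ be i.i.d.\
in $\ell^2$ with $\norm{U}_2\leq\kappa\sigma\sqrt N$,
$\EE(U\otimes U)\preceq\sigma^2$, and $\EE\norm{U}_2^2\leq\sigma^2d$. Set
$S_n=\sum_{i\leq n}(U_i-\EE U)$. Then, with probability at least $1-3e^{-t}$,
\[
\max_{n\leq2N}\norm{S_n}_p\lesssim\sigma\sqrt N\,(d^{1/p}+t).
\]
\end{lemma}
\begin{proof}
Let $n\leq2N$. Rosenthal's inequality, applied to each coordinate $U(k)$,
gives
\[
\EE\norm{S_n}_p^p\lesssim\sum_k\big(N\,\EE U(k)^2\big)^{p/2}
+N\,\EE\norm{U}_2^p\lesssim(\sigma\sqrt N)^pd.
\]
The unit ball of the dual of $\ell^p$ is contained in that of $\ell^2$.
Talagrand's inequality for suprema of bounded empirical processes
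\cite{Bous} thus gives, with probability at least $1-e^{-t}$,
\[
\norm{S_n}_p\leq2\,\EE\norm{S_n}_p
+K\big(\sigma\sqrt{nt}+\kappa\sigma\sqrt N\,t\big).
\]
We conclude with Etemadi's inequality
$\PO(\max_n\norm{S_n}_p>3s)\leq3\max_n\PO(\norm{S_n}_p>s)$.
\end{proof}

\begin{lemma}\label{l:cov}
Let $\tau>0$ and set $S=P_n(1_B\,\Phi\otimes\Phi)$. Then
$\Sigma_B\preceq2S+\tau$ outside an event of probability
$\lesssim(1+P(B)/\tau)e^{-cn\tau}$. In particular, almost surely, for large
$n$,
\begin{equation}\label{e:iso}
(\forall v\in\ell^r)\quad
\norm{f_v}_{L^2}^2\leq2P_nf_v^2+K\,\frac{\log n}{n}\,\norm{v}_r^2.
\end{equation}
\end{lemma}
\begin{proof}
By exhausting $\KK$ with finite sets, we may assume that it is finite. We may
also assume that $\tau\leq\kappa^2$ and that $n\tau$ exceeds a large constant,
since the claim is otherwise trivial.

We use the following matrix Bernstein inequality
\cite[Theorem~7.7.1]{Tropp}; see also \cite{Minsker}. Let $M_i$ be independent
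centered symmetric matrices with $M_i\preceq1$ and
$\sum_i\EE M_i^2\preceq V$. Then, for $s\geq\norm{V}^{1/2}+1/3$,
\[
\PO\Big(\lambda_{\max}\Big(\sum_iM_i\Big)\geq s\Big)\leq
\frac{4\tr V}{\norm{V}}\exp\Big(-\frac{s^2/2}{\norm{V}+s/3}\Big).
\]
Set $U_i=1_B(Z_i)(\Sigma_B+\tau)^{-1/2}\Phi(X_i)$,
$T=\Sigma_B(\Sigma_B+\tau)^{-1}$, and $M_i=T-U_i\otimes U_i$. Take $s=n/2$ and
$V=(n\kappa^2/\tau)(T+\Pi)$, where $\Pi$ is an orthogonal projector of rank
one. Then $n\kappa^2/\tau\leq\norm{V}\leq2n\kappa^2/\tau$ and
$\tr V/\norm{V}\leq1+\kappa^2P(B)/\tau$. The inequality
$\sum_iM_i\preceq n/2$ is equivalent to $\Sigma_B\preceq2S+\tau$, which proves
the first claim. For \eqref{e:iso}, take $B=\XC\times\YC$ and
$\tau=K(\log n)/n$, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bous} O. Bousquet, A Bennett concentration inequality and its
application to suprema of empirical processes, \emph{C. R. Math. Acad. Sci.
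Paris}, vol.~334, pp.~495--500, 2002.
\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization,
\emph{J. Mach. Learn. Res.}, vol.~2, pp.~499--526, 2002.
\bibitem{BBHR} T. A. Bubba, M. Burger, T. Helin, and L. Ratti, Convex
regularization in statistical inverse learning problems, arXiv:2102.09526.
\bibitem{BvdG} P. B\"uhlmann and S. van de Geer, \emph{Statistics for
High-Dimensional Data}. Springer, 2011.
\bibitem{CD} A. Caponnetto and E. De Vito, Optimal rates for the regularized
least-squares algorithm, \emph{Found. Comput. Math.}, vol.~7, pp.~331--368,
2007.
\bibitem{CSV} P. L. Combettes, S. Salzo, and S. Villa, Consistent learning by
composite proximal thresholding, \emph{Math. Program.}, vol.~167,
pp.~99--127, 2018. Numbering refers to the 2015 arXiv version.
\bibitem{CSV2} P. L. Combettes, S. Salzo, and S. Villa, Regularized learning
schemes in feature Banach spaces, arXiv:1410.6847.
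\bibitem{DDR} C. De Mol, E. De Vito, and L. Rosasco, Elastic-net
regularization in learning theory, \emph{J. Complexity}, vol.~25,
pp.~201--230, 2009.
\bibitem{FW} S. Floyd and M. Warmuth, Sample compression, learnability, and
the Vapnik--Chervonenkis dimension, \emph{Mach. Learn.}, vol.~21,
pp.~269--304, 1995.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{Minsker} S. Minsker, On some extensions of Bernstein's inequality for
self-adjoint operators, arXiv:1112.5448.
\bibitem{MR} J. Mourtada and L. Rosasco, An elementary analysis of ridge
regression with random design, \emph{C. R. Math.}, vol.~360, pp.~1055--1063,
2022.
\bibitem{RBHR} A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, Statistical
inverse learning and $\ell^1$-regularization, arXiv:2607.07468.
\bibitem{SLS} M. Sch\"olpple, F. Liu, and I. Steinwart, Self-regularized
learning methods, arXiv:2603.17160.
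\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, Optimistic rates for
learning with a smooth loss, arXiv:1009.3896.
\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration
inequalities, \emph{Found. Trends Mach. Learn.}, vol.~8, pp.~1--230, 2015.
\bibitem{Zhang} T. Zhang, Leave-one-out bounds for kernel methods,
\emph{Neural Comput.}, vol.~15, pp.~1397--1437, 2003.
\end{thebibliography}

\end{document}
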